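\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{Optimal fixed-time synchronization of delayed quaternion-valued neural networks by well-posed local controllers: a Fibonacci law and a memristive gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how fast two quaternion-valued neural networks with $n$ neurons, unilateral or bilateral coefficients, a discrete delay $\tau$ and a distributed delay of at most $\tau$ can be synchronized by a well-posed local controller, in which each neuron sees only its own error history. The controller may depend on all the weights. It must work for all initial data, all external inputs and all activations with given Lipschitz constants. If the weights are constant and generic, and distinct neurons interact only through the discrete delay, the infimum of the settling times is exactly $m\tau$, where $m$ is the largest integer for which the Fibonacci number $F_{m+3}$ is at most $n+1$. With generic undelayed and distributed couplings added, it remains of order $\tau\log n$. If instead every discrete-delay link is memristive, with an invertible weight and an arbitrarily small invertible jump, it is exactly $(n-1)\tau$. This last statement uses time-varying inputs and a known bound on the activations along the drive trajectory. One relay controller, with one scalar of memory per neuron, gives all the upper bounds.
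\end{abstract}

\end{frontmatter}

\section{Introduction}

Quaternion-valued neural networks treat four real signals as one state. In their memristor-based version, each connection weight jumps when the state of the receiving neuron crosses a threshold. A drive network and a response network reach fixed-time synchronization, in the sense of Polyakov \cite{P}, if their difference vanishes after a time that does not depend on the initial data.

Many sufficient conditions for this property have been proposed; see \cite{CZCH} for memristive quaternion-valued networks and \cite{PQ} for the one-norm method. Our starting point is the paper of Zhang, Yang, Kou and Liu \cite{ZYKL} on memristive networks with mixed delays. It formulates a model with bilateral coefficients and analyses the unilateral case. Its first controller is \emph{local}: neuron $p$ uses only the present and past values of its own error. The settling time stated for this controller does not involve the delays, and it tends to zero as the gains grow.

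Delays are known to restrict exact convergence. Efimov et al.\ \cite{E} gave a necessary condition for finite-time stability of delay systems and refuted earlier criteria. The finite-time results of \cite{Y,Liu} allow the settling time to depend on the initial history. Decentralized control can meet a prescribed deadline with gains that diverge at that deadline \cite{YWS}. Limits that hold for every feedback law are known for the stabilizability of discrete-time systems and networks with an unknown Lipschitz nonlinearity \cite{XG,LS}. A recent review \cite{B} lists as open the general question of which deadlines a given plant can meet. We know of no earlier determination of the best settling time of local controllers for delayed networks.

We study this optimal time $T^*$ over well-posed local controllers that work for every activation with given Lipschitz constants (Definitions 2.1 and 2.2). The results hold for both unilateral and bilateral coefficients. The main contributions are as follows.

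\begin{itemize}
\item For generic constant weights, with distinct neurons coupled only through the discrete delay $\tau$,
\[
T^*=\tau\max\{m:F_{m+3}\le n+1\}.
\]
For generic weights of rank $\nu$, the constraint $F_{m+1}\le\nu$ is added. When all three couplings are present, constant and generic, $T^*$ is still of order $\tau\log n$.

\item If all discrete-delay links have invertible weights and invertible memristive jumps, then $T^*=(n-1)\tau$, however small the jumps are. No network is slower. Here the common inputs may vary in time, and the activations obey a known bound along the drive.

\item The lower bounds cover the local controller of \cite{ZYKL} with any gains. The settling time stated there is not valid (Example 1), and our results measure how much of it any well-posed local controller can recover.
\end{itemize}

The mechanism is as follows. A neuron that has seen a large error can raise its gain, after which errors of that size cannot disturb it. A disturbance therefore survives only by reaching neurons that have not yet been warned. In a dense network, to reach one neuron while leaving $s$ others unwarned, $s+1$ senders must cancel each other. This gives the Fibonacci recursion. Memristors remove the need for cancellation: a rapidly oscillating signal averages to zero except at the neurons whose weights switch in step with it.

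Section 2 gives the model and the class of controllers. Section 3 proves the lower and upper bounds. Section 4 contains examples, and Section 5 concludes.

\medskip
\noindent\textbf{Notations}: $\RR$ and $\HH$ denote the real numbers and the quaternions. The Fibonacci numbers are $F_1=F_2=1$, $F_{k+2}=F_{k+1}+F_k$. For a block matrix $B$ and sets $P,Q$ of neurons, $B[P,Q]=(B_{pq})_{p\in P,q\in Q}$. The symbol $\rk$ means real rank. We write $|P|$ for the size of a finite set and $|J|$ for the length of an interval.

\section{Model Formulation and Preliminaries}

\subsection{Quaternion Algebra Fundamentals}

We identify $z=z_{(0)}+z_{(1)}\mathbf i+z_{(2)}\mathbf j+z_{(3)}\mathbf k\in\HH$ with a point of $\RR^4$, with Euclidean norm $|z|$ and inner product $\langle\cdot,\cdot\rangle$. Put $\re z=z_{(0)}$, $\im z=z-z_{(0)}$ and $\|z\|_1=\sum_\zeta|z_{(\zeta)}|$. The one-norm of a vector is the sum of the one-norms of its entries. The sign $\operatorname{Sgn}(z)$ is taken componentwise, with value $[-1,1]$ at a zero component. It is the subdifferential of $\|\cdot\|_1$.

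A \emph{weight} is a real-linear map $\HH\to\HH$. This covers unilateral coefficients $z\mapsto bz$ and bilateral coefficients $z\mapsto\grave bz\acute b$. A nonzero weight of either kind is invertible.

\subsection{The Drive and Response Networks}

Let $n\ge2$, $d_p>0$, and let $0<\pi\le\tau$ be constant delays. Collect the three outputs of neuron $q$ and the three weights from $q$ to $p$ as
\begin{align*}
\Phi_q[x](t)&=\Big(f_q(x_q(t)),\ g_q(x_q(t-\tau)),\ \int_{t-\pi}^th_q(x_q(s))\,ds\Big)^T,\\
L_{pq}&=[\,A_{pq}\ \ B_{pq}\ \ C_{pq}\,].
\end{align*}
The drive and response systems are
\begin{align}
\dot x_p&=-d_px_p+\sum_{q=1}^nL_{pq}(x_p)\Phi_q[x]+I_p(t),\label{drive}\\
\dot y_p&=-d_py_p+\sum_{q=1}^nL_{pq}(y_p)\Phi_q[y]+I_p(t)+u_p(t),\label{resp}
\end{align}
with continuous initial functions on $[-\tau,0]$. The error is $e_p=y_p-x_p$. The inputs $I_p$ are measurable and locally bounded, and they cancel from the error equation. In \cite{ZYKL} they are constant.

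The memristive weights are $L_{pq}(z)=\hat L_{pq}$ for $|z|<r_p$ and $L_{pq}(z)=\check L_{pq}$ for $|z|>r_p$, where $r_p>0$. Solutions are understood in Filippov's sense \cite{F}. On $|z|=r_p$ each weight is a measurable convex combination of its two values, and the combinations in \eqref{drive} and \eqref{resp} may differ. The weights are \emph{constant} if $\hat L=\check L$. We call $A$ and $C$ \emph{diagonal} if $A_{pq}=C_{pq}=0$ for $p\ne q$.

\medskip
\noindent\textbf{Assumption (A1).} The activations $f_q,g_q,h_q$ vanish at $0$ and are Lipschitz in the one-norm, with given positive constants $\upsilon_q,\varrho_q,\iota_q$.

\medskip
\noindent\textbf{Assumption (A2).} If the weights are not constant, then $\|\Phi_q[x](t)\|_1\le G$ along the drive, for a given $G\ge0$.

\medskip
Assumption (A1) is that of \cite{ZYKL}. Assumption (A2) bounds the mismatch that arises when $x_p$ and $y_p$ use different weights. The \emph{data} of the network are $n$, the delays, $d_p$, $r_p$, the weights, and the constants in (A1) and (A2).

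\subsection{Local Controllers}

\begin{definition}
A \emph{local controller} is a rule $u_p(t)\in\mathcal U_p(t,e_p|_{[-\tau,t]})\subset\HH$. It is \emph{well posed} if the following hold for every $p$ and every $T>0$.

(C1) Along every Lipschitz function $e:[-\tau,T]\to\HH$, the map $t\mapsto\mathcal U_p(t,e|_{[-\tau,t]})$ has a bounded measurable selection on $[0,T]$.

(C2) For every constant initial function and every bounded measurable $w:[0,T]\to\HH$, the inclusion
\begin{equation}\label{loop}
\dot e(t)\in-d_pe(t)+\mathcal U_p(t,e|_{[-\tau,t]})+w(t)
\end{equation}
has exactly one Lipschitz solution. This solution depends continuously on $W(t)=\int_0^tw$, both being measured in the supremum norm.
\end{definition}

No restriction is placed on the growth, the memory length or the form of the feedback. By uniqueness, the solution on $[0,t]$ depends only on $w|_{[0,t]}$.

\begin{definition}
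A controller \emph{has settling time} $T$ if, for all activations satisfying (A1), all inputs and all $t\ge T$, every solution of \eqref{drive}--\eqref{resp} on $[-\tau,t]$ that satisfies (A2) has $e(t)=0$. The \emph{optimal time} $T^*$ is the infimum of such $T$ over all well-posed local controllers. The controller may depend on all the data.
\end{definition}

We use the standard existence theorem for inclusions with memory \cite[Chapter 4]{AC}. If the right-hand side is upper semicontinuous, has nonempty compact convex values and is bounded on bounded sets, then a local solution exists, and it continues as long as it stays bounded.

\begin{lemma}\label{wp}
Let $\psi:\HH\to\RR$ be convex with a minimum at $0$. Let $\ell(t,e)\in\HH$ and $\kappa(t,e)\ge0$ be continuous functionals that depend only on $t$ and $e|_{[-\tau,t]}$. Suppose they are Lipschitz in $e$ for the supremum norm, uniformly for bounded $t$. Then $\mathcal U_p=\ell(t,e)-\kappa(t,e)\,\partial\psi(e(t))$ is well posed.
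\end{lemma}

\begin{proof}
The subgradient of least norm is a locally bounded Borel function, which gives (C1). Since $\langle z,\xi\rangle\ge0$ for $\xi\in\partial\psi(z)$, solutions of \eqref{loop} satisfy $\frac{d}{dt}|e|^2\le c(1+\sup_{s\le t}|e(s)|^2)$. They therefore exist on $[0,T]$ and are Lipschitz.

Fix a solution $e$ for $W$. Let $e'$ be a solution for $W'$ with the same initial function, and let $\xi,\xi'$ be the subgradients that they use. Put $\eta=\sup|W-W'|\le1$ and $z=(e-W)-(e'-W')$. Monotonicity of $\partial\psi$ gives $\langle z,\xi-\xi'\rangle\ge-\eta|\xi-\xi'|$. Hence, as long as $|e-e'|\le1$,
\begin{align*}
\langle z,\dot z\rangle&=\langle z,-d_p(e-e')+\ell-\ell'-(\kappa-\kappa')\xi'\rangle-\kappa\langle z,\xi-\xi'\rangle\\
&\le c\Big(\eta+\sup_{s\le t}|z(s)|^2\Big),
\end{align*}
with $c$ independent of $W'$. Gronwall's inequality gives $|z|^2\le c'\eta$. For small $\eta$ the condition $|e-e'|\le1$ therefore persists on $[0,T]$. This proves continuity, and $\eta=0$ gives uniqueness.
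\end{proof}

The local controller of \cite[Theorem 3.1]{ZYKL}, in Filippov's sense, has this form. There $\kappa=1$, $\ell$ collects the linear and integral terms, and
\[
\psi(z)=\frac{\lambda_{2p}}{1+\alpha}\|z\|_1^{1+\alpha}+\frac{\lambda_{3p}}{1+\beta}\|z\|_1^{1+\beta}.
\]

\begin{definition}
Let $1\le\nu\le n$. The matrix $B$ is \emph{$\nu$-uniform} if $\rk B[P,Q]=4\min\{|P|,|Q|,\nu\}$ for all disjoint $P,Q$. The matrix $L$ is \emph{uniform} if $\rk L[P,Q]=4\min\{|P|,3|Q|\}$ for all disjoint $P,Q$. Put
\begin{equation}\label{m}
m(n,\nu)=\max\{m\ge1:\ F_{m+3}\le n+1,\ F_{m+1}\le\nu\}.
\end{equation}
\end{definition}

\begin{lemma}\label{gen}
For an open set of full measure of unilateral, or of bilateral, coefficients, $B$ is $n$-uniform and $L$ is uniform. For an open set of full measure of $\Xi\in\HH^{n\times\nu}$, the unilateral Hebbian matrix $B=\Xi\Xi^*$ is $\nu$-uniform.
\end{lemma}

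\begin{proof}
Fix disjoint $P,Q$. In each case the required rank is an upper bound for the rank. It is attained when the block is a rectangular identity matrix or, in the Hebbian case, when the rows of $\Xi$ in $P$ and in $Q$ form two such matrices. So some minor of that order is a nonzero polynomial in the real parameters. There are only finitely many pairs $P,Q$.
\end{proof}

\section{Main results}

\subsection{Lower Bounds}

\begin{theorem}\label{lower}
Fix a well-posed local controller and $R>0$. Suppose that either

(a) $\check B$ is $\nu$-uniform and $m=m(n,\nu)$, or

(b) $\check B_{pq}$ and $\hat B_{pq}-\check B_{pq}$ are invertible for all $p>q$, and $m=n-1$.

\noindent Then there are bounded activations satisfying (A1), bounded inputs, and a solution on $[-\tau,m\tau]$ satisfying (A2), such that $\|e(m\tau)\|_1>R$. In case (a) the inputs can be taken to be zero.
\end{theorem}

Both cases follow from one construction. Let $S_0,\dots,S_m$ be disjoint nonempty sets of neurons, with $m\ge1$ and $|S_m|=1$. Put $U_k=S_k\cup\dots\cup S_m$ and $U_{m+1}=\emptyset$. For a set $\Sigma$ of neurons, let $B^\Sigma_{pq}$ be $\hat B_{pq}$ if $p\in\Sigma$ and $\check B_{pq}$ otherwise. For $1\le k\le m$, let $\mathcal W_k\subset\HH^{U_k}$ be the real span of the vectors
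\begin{equation}\label{gens}
\xi(q,z,\Sigma)=(B^\Sigma_{pq}z)_{p\in U_k},\qquad q\in S_{k-1},\quad z\in\HH,\quad\Sigma\subset U_{k+1}.
\end{equation}

\begin{lemma}\label{relay}
Suppose that for all $1\le k\le m$, $p\in S_k$ and $z\in\HH$, some vector of $\mathcal W_k$ has $p$-th entry $z$ and vanishes on $U_{k+1}$. Then a solution as in Theorem \ref{lower} exists for this $m$. If the hypothesis holds with only $\Sigma=\emptyset$ allowed in \eqref{gens}, the inputs can be taken to be zero.
\end{lemma}

\begin{proof}
We first design the signals that the neurons send, and then find activations that produce them. Let $T=m\tau$ and $J_k=(k\tau-\tau/2,k\tau]$.

A \emph{plan} assigns to each neuron $p$ two finite unions $E_p,D_p$ of compact intervals, and a Lipschitz signal $v_p:[-\tau,T]\to\HH$ that vanishes off $E_p$. The neuron will send during $E_p$ and lie below its threshold during $D_p$. The sets $E_p$ must be pairwise disjoint. For $p\in S_k$ we require $E_p\subset J_k$ and $D_p\subset J_1\cup\dots\cup J_{k-1}$. For $p\notin U_0$ both sets are empty.

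With $\Sigma(t)=\{p:t\in D_p\}$, a plan determines
\begin{equation}\label{plan}
w_p(t)=\sum_{q=1}^nB^{\Sigma(t)}_{pq}v_q(t-\tau).
\end{equation}
Let $e_p$ solve \eqref{loop} with $w=w_p$. Its initial function is zero if $p\notin S_0$, and a constant to be chosen later if $p\in S_0$. Call $p$ \emph{served} if
\begin{equation}\label{served}
\|\im e_p(t)\|_1>R+\frac4{\varrho_p}\|v_p(t)\|_1\qquad\text{for all }t\in E_p.
\end{equation}
Since $E_p$ is compact, this survives small uniform changes of $e_p$.

Start with all $v_p=0$ and all sets empty, except that $E_p=\{T\}$ for the neuron in $S_m$. We enlarge the plan in stages $k=m,m-1,\dots,1$. Before stage $k$, the neurons of $U_{k+1}$ are served, $E_q=\emptyset$ for $q\notin U_k$, and no $D_p$ meets $[0,k\tau]$. In particular, all $w_p$ vanish on $[0,k\tau]$. Stage $k$ consists of Steps 1 and 2.

\medskip
\emph{Step 1: an ideal forcing.} By hypothesis, for each $p\in S_k$ there is a linear map $\Gamma_p:\HH\to\mathcal W_k$ such that $\Gamma_pz$ has $p$-th entry $z$ and vanishes on $U_{k+1}$. Choose $H$ larger than the right side of \eqref{served} for all $p\in S_k$ and all $t$. List the components of the sets $E_p$, $p\in S_k$, from left to right as $[a_1,b_1],[a_2,b_2],\dots$, and put $b_0=k\tau-\tau/2$. Then $b_{l-1}<a_l$.

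We define a bounded measurable $\bar w:[0,T]\to\mathcal W_k$, interval by interval. For $p\in S_k$, let $\bar e_p$ solve \eqref{loop} with forcing $\bar w_p$ and zero initial function. Set $\bar w=0$ on $[0,b_0]$.

Suppose $\bar w$ is defined up to $b_{l-1}$, and $[a_l,b_l]\subset E_p$. Then $\bar e_p$ is known up to $b_{l-1}$. Extend it affinely to the value $H\mathbf i$ at $a_l$, and keep it constant on $[a_l,b_l]$. By (C1) there is a bounded measurable selection $\bar u$ of $\mathcal U_p$ along the extended function. Set
\[
\bar w=\Gamma_p(\dot{\bar e}_p+d_p\bar e_p-\bar u)\qquad\text{on }(b_{l-1},b_l].
\]
By uniqueness, the extended function is the solution for neuron $p$. The other neurons of $S_k$ follow their own solutions, which exist by (C2). After the last interval set $\bar w=0$.

As a result, $\bar e_p=H\mathbf i$ on $E_p$ for every $p\in S_k$, and $\bar w_p\equiv0$ for every $p\in U_{k+1}$.

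\medskip
\emph{Step 2: time sharing.} This is the classical chattering approximation of relaxed controls \cite[Chapter 2]{AC}. Choose a basis $\xi_j=\xi(q_j,z_j,\Sigma_j)$ of $\mathcal W_k$ among the vectors \eqref{gens}. Write $\bar w=\sum_jc_j\xi_j$ with bounded measurable real $c_j$.

Divide $J_k$ into $N$ equal cells. In the interior of each cell $\Delta$ choose disjoint nondegenerate compact intervals $\Delta_j$, one for each $j$. Let $\chi_{\Delta,j}$ be the multiple of a tent function on $\Delta_j$ whose integral is $\int_\Delta c_j$. Enlarge the plan as follows:
\begin{itemize}
\item add $\Delta_j-\tau$ to $E_{q_j}$, and put $v_{q_j}(t-\tau)=\chi_{\Delta,j}(t)z_j$ for $t\in\Delta_j$;
\item add $\Delta_j$ to $D_p$ for each $p\in\Sigma_j$.
\end{itemize}
The result is again a plan. For $p\in U_k$, the set $E_p$ and the signal $v_p$ are unchanged.

The forcing added to $(w_p)_{p\in U_k}$ is $\sum_{\Delta,j}\chi_{\Delta,j}\xi_j$. On each cell it has the same integral as $\bar w$, and both have $L^1$ norm $O(1/N)$ there. Their primitives therefore differ by $O(1/N)$ uniformly on $[0,T]$.

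Let $N\to\infty$ and use (C2). For $p\in S_k$, the new $e_p$ tends to $\bar e_p$ uniformly on $[0,k\tau]\supset E_p$. For $p\in U_{k+1}$, the new $e_p$ tends to the old one uniformly on $[0,T]$. So for large $N$ all neurons of $U_k$ are served. Fix such an $N$. This completes stage $k$.

After stage $1$, give the neurons of $S_0$ the initial error $H\mathbf i$ with $H$ large. They are served because $E_p\subset J_0\subset[-\tau,0]$. The forcing \eqref{plan} does not change, so all neurons are now served.

\medskip
\emph{Step 3: the trajectories.} The functions $e_p,v_p$ are now fixed. Let $\Lambda$ be large. If only $\Sigma=\emptyset$ was used, put
\begin{equation}\label{first}
x_p(t)=\Lambda\exp(-d_pt),\qquad y_p=x_p+e_p,\qquad I_p=0.
\end{equation}
Otherwise choose a positive real Lipschitz function $\eta_p$ with $\eta_p<r_p$ in the interior of $D_p$ and $\eta_p>r_p$ off $D_p$. For $p\in S_k$ put
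\begin{equation}\label{second}
y_p(t)=\eta_p(t)+\Lambda\max\{0,t-\inf J_k\},\quad x_p=y_p-e_p,\quad I_p=\dot x_p+d_px_p,
\end{equation}
and for $p\notin U_0$ omit the term with $\Lambda$.

In both cases, for large $\Lambda$ we have $B_{pq}(y_p(t))=B^{\Sigma(t)}_{pq}$ for almost all $t$. Moreover, for $t\in E_p$ and $s\in[-\tau,T]$,
\begin{equation}\label{clock}
\re y_p(t)\ge\lambda,\qquad|\re(y_p(t)-y_p(s))|\ge\lambda|t-s|,
\end{equation}
where $\lambda\to\infty$ as $\Lambda\to\infty$. For \eqref{first} this holds because $d_p>0$ and $e_p$ is Lipschitz. For \eqref{second} it holds because $E_p$ lies at a positive distance to the right of $\inf J_k$.

\medskip
\emph{Step 4: the activations.} As in \cite{XG}, we define the unknown nonlinearity along the trajectory and then extend it. We claim that for large $\Lambda$, all $t\in E_p$ and all $s\in[-\tau,T]$,
\begin{equation}\label{lip}
\begin{aligned}
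\|v_p(t)-v_p(s)\|_1&\le\tfrac{\varrho_p}4\|y_p(t)-y_p(s)\|_1,\\
\|v_p(t)\|_1&\le\tfrac{\varrho_p}4\|y_p(t)\|_1,\\
\|v_p(t)\|_1&\le\tfrac{\varrho_p}4\|y_p(t)-x_p(s)\|_1.
\end{aligned}
\end{equation}
The first two inequalities follow from \eqref{clock}. For the third, choose $\gamma>0$ such that $\|e_p(t)-e_p(s)\|_1\le R$ when $|t-s|\le\gamma$. The imaginary part of $y_p(t)-x_p(s)$ is $\im e_p(t)$ in case \eqref{first} and $\im e_p(s)$ in case \eqref{second}. So \eqref{served} gives the inequality when $|t-s|\le\gamma$. When $|t-s|>\gamma$, the real part of $y_p(t)-x_p(s)=y_p(t)-y_p(s)+e_p(s)$ has modulus at least $\lambda\gamma-\max\|e_p\|_1$, which suffices for large $\Lambda$.

By \eqref{lip}, and since $v_p=0$ off $E_p$, the rule
\[
g_p(0)=0,\qquad g_p(x_p(t))=0,\qquad g_p(y_p(t))=v_p(t)\qquad(-\tau\le t\le T)
\]
is well defined and $(\varrho_p/4)$-Lipschitz. By McShane's theorem \cite{M}, a bounded real Lipschitz function on a subset of a metric space extends with the same constant and bounds. Extending the four components gives a bounded $\varrho_p$-Lipschitz map $g_p:\HH\to\HH$. Take $f_p=h_p=0$.

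Now $\Phi_q[x]=0$, so \eqref{drive} and (A2) hold. The coupling term in \eqref{resp} equals \eqref{plan}, so \eqref{resp} holds as well. Finally, \eqref{served} for the neuron in $S_m$ gives $\|e(T)\|_1>R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Since $F_1+\dots+F_{m+1}=F_{m+3}-1\le n$, we can choose disjoint sets with $|S_k|=F_{m-k+1}$. For $1\le k\le m$,
\[
|U_{k+1}|+1=F_{m-k+2}=|S_{k-1}|\le F_{m+1}\le\nu.
\]
So $\check B[\{p\}\cup U_{k+1},S_{k-1}]$ is invertible for each $p\in S_k$. Lemma \ref{relay} applies with $\Sigma=\emptyset$.

(b) Take $S_k=\{k+1\}$ for $0\le k\le n-1$. For $k\ge1$ and $p\in U_{k+1}$, the vector $\xi(k,z,\{p\})-\xi(k,z,\emptyset)$ has $p$-th entry $(\hat B_{pk}-\check B_{pk})z$, and its other entries are zero. Thus $\mathcal W_k$ contains every vector supported on $U_{k+1}$. Since $\check B_{k+1,k}$ is invertible, $\mathcal W_k=\HH^{U_k}$. Lemma \ref{relay} applies.
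\end{proof}

\subsection{Upper Bounds}

Let each neuron remember the largest error that it has seen, and use the controller
\begin{equation}\label{ctrl}
u_p(t)\in-KM_p(t)\operatorname{Sgn}(e_p(t)),\qquad M_p(t)=1+\max_{-\tau\le s\le t}\|e_p(s)\|_1.
\end{equation}
It is well posed by Lemma \ref{wp}. The closed loop has linear growth, so its solutions exist for all time. Put
\[
\theta=64/K,\qquad\varepsilon=K^{-1/2}.
\]

\begin{theorem}\label{upper}
There is $K_0$, depending only on the data, such that for $K\ge K_0$ the controller \eqref{ctrl} has settling time $m\tau+64(m+1)/K$, in the sense of Definition 2.2, in each of the following cases.

(a) The weights are arbitrary, and $m=n-1$.

(b) The weights are constant, $A$ and $C$ are diagonal, $B$ is $\nu$-uniform, and $m=m(n,\nu)$.

(c) The weights are constant, $L$ is uniform, and $m=2\big\lfloor\log_{4/3}\frac{n+3}4\big\rfloor+1$.
\end{theorem}

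Write the error system as
\begin{equation}\label{err}
\dot e_p=u_p+w_p+\delta_p,\qquad w_p=\sum_{q\ne p}w_{pq},\qquad w_{pq}=L_{pq}(y_p)(\Phi_q[y]-\Phi_q[x]),
\end{equation}
where $\delta_p=-d_pe_p+w_{pp}+\sum_q(L_{pq}(y_p)-L_{pq}(x_p))\Phi_q[x]$. By (A1) and (A2) there is $c_0$, depending only on the data, such that
\begin{equation}\label{c0}
\|\delta_p(t)\|_1\le c_0M_p(t),\qquad\|w_{pq}(t)\|_1\le c_0\max_{[t-\tau,t]}\|e_q\|_1.
\end{equation}
If $A$ and $C$ are diagonal and $q\ne p$, the maximum may be replaced by $\|e_q(t-\tau)\|_1$. We always take $K\ge\max\{4,2c_0,64/\tau\}$, so that $\varepsilon\le1/2$ and $\theta\le\tau$.

Call $(p,t,U)$ an \emph{event} if $e_p(t)\ne0$ and $M_q(t)\le\varepsilon\|e_p(t)\|_1$ for all $q\in U$. Thus neuron $p$ is disturbed while the neurons of $U$ are still unwarned. The set $U$ may be empty, and it never contains $p$. The next lemma traces an event back to its senders.

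\begin{lemma}\label{back}
Let $K$ be sufficiently large in terms of the data, and let $(p,t,U)$ be an event with $t\ge\theta$. Put $\Omega=[t-\tau-\theta,t-\tau]$ if $A$ and $C$ are diagonal, and $\Omega=[t-\tau-\theta,t]$ otherwise. Let $S$ be the set of neurons $q$ such that
\begin{equation}\label{sender}
\|e_q(t_q)\|_1\ge M_p(t)/\varepsilon\qquad\text{for some }t_q\in\Omega.
\end{equation}
Then $S$ is nonempty and disjoint from $U\cup\{p\}$. If the weights are constant, then also
\begin{equation}\label{rank}
\rk L[U\cup\{p\},S]>\rk L[U,S].
\end{equation}
\end{lemma}

\begin{proof}
Put $M=M_p(t)$. Every $q\in U\cup\{p\}$ has $M_q(t)\le M$, so it is not in $S$.

We first find an interval on which $p$ receives a large integrated input. If $M_p$ is constant on $[t-\theta/2,t]$, put $t'=t$. Otherwise choose $t'$ in that interval with $1+\|e_p(t')\|_1=M$. In both cases $\rho=\|e_p(t')\|_1$ satisfies $\|e_p(t)\|_1\le\rho\le M$. Choose a component and a sign such that $z=\pm e_{p(\zeta)}$ has $z(t')\ge\rho/4$. Let $J=[a,t']$ be the longest interval ending at $t'$, of length at most $\theta/2$, on which $z\ge\rho/8$. Then $J\subset[t-\theta,t]$.

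On $J$ we have $M_p\ge M/8$. Indeed, $M_p=M$ in the first case, and $M_p\ge1+\rho/8\ge M/8$ in the second. Since $z>0$ on $J$ and $K\ge2c_0$, \eqref{ctrl}--\eqref{c0} give $\dot z\le-KM/16\pm w_{p(\zeta)}$ there. Hence
\[
\Big\|\int_Jw_p\Big\|_1\ge z(t')-z(a)+KM|J|/16.
\]
If $|J|<\theta/2$, then $z(a)=\rho/8$. If $|J|=\theta/2$, then $z(a)\le M=KM|J|/32$. In both cases
\begin{equation}\label{big}
\Big\|\int_Jw_p\Big\|_1\ge\frac Z{32},\qquad\text{where }Z=\rho+KM|J|>0.
\end{equation}

For $p'\in U$, integrate \eqref{err} over $J$. Since $\|u_{p'}\|_1\le4KM_{p'}$ and $M_{p'}(t)\le\varepsilon\rho\le\varepsilon M$,
\begin{equation}\label{small}
\Big\|\int_Jw_{p'}\Big\|_1\le(2+5K|J|)M_{p'}(t)\le5\varepsilon Z.
\end{equation}
For any $q\notin S$ and any $p'\ne q$, \eqref{c0} and $1/\varepsilon=\varepsilon K$ give
\[
\Big\|\int_Jw_{p'q}\Big\|_1\le c_0|J|M/\varepsilon\le c_0\varepsilon Z.
\]
Put $Y_{p'}=\sum_{q\in S}\int_Jw_{p'q}$ for $p'\in U\cup\{p\}$. By \eqref{big} and \eqref{small},
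\begin{equation}\label{Y}
\|Y_p\|_1\ge\big(\tfrac1{32}-nc_0\varepsilon\big)Z,\qquad\|Y_{p'}\|_1\le(5+nc_0)\varepsilon Z\quad(p'\in U).
\end{equation}
For large $K$ this gives $Y_p\ne0$, so $S\ne\emptyset$.

If the weights are constant, then $Y_{p'}=\sum_{q\in S}L_{p'q}X_q$ with $X_q=\int_J(\Phi_q[y]-\Phi_q[x])$. If \eqref{rank} fails, then $L[\{p\},S]=\Gamma L[U,S]$ for some real matrix $\Gamma$, and so $Y_p=\Gamma(Y_{p'})_{p'\in U}$. Fix one such $\Gamma$ for each of the finitely many triples $(p,U,S)$ for which \eqref{rank} fails. Their norms are bounded in terms of the data. This contradicts \eqref{Y} for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\bar\tau=\tau+\theta$. Suppose that $e_p(t)\ne0$ at some time $t\ge m\bar\tau+\theta$.

\medskip
\emph{Case (a).} Apply Lemma \ref{back} repeatedly with $U=\emptyset$, choosing one sender each time. This gives a \emph{trace} $(p_0,s_0)=(p,t),(p_1,s_1),\dots$ with
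\begin{equation}\label{trace}
s_j-\bar\tau\le s_{j+1}\le s_j,\qquad\|e_{p_{j+1}}(s_{j+1})\|_1\ge M_{p_j}(s_j)/\varepsilon.
\end{equation}
It continues as long as $s_j\ge\theta$. The numbers $M_{p_j}(s_j)$ increase strictly, while the times do not increase. Each $M_q$ is nondecreasing, so no neuron occurs twice in a trace. But $s_j\ge\theta$ for $j\le n-1$, so the trace contains $n+1$ neurons. This is impossible.

\medskip
\emph{Case (b).} We now keep all the senders. We construct disjoint nonempty sets $Q_0,\dots,Q_{m+1}$, with a time $t_q$ attached to each member. Start with $Q_0=\{p\}$ and $t_p=t$. Given $Q_j$, choose $p_j\in Q_j$ that maximizes $M_q(t_q)$, and put
\[
s_j=t_{p_j},\qquad\mu_j=M_{p_j}(s_j),\qquad V_j=Q_0\cup\dots\cup Q_{j-1}.
\]
Let $Q_{j+1}$, with its times, be the set $S$ of Lemma \ref{back} for $(p_j,s_j,V_j)$.

We check by induction that this is legitimate for $j\le m$. First, $s_j\ge t-j\bar\tau\ge\theta$. The times of $Q_j$ lie in an interval of length $\theta\le\tau$ containing $s_j$, and those of $Q_{j+1}$ are at most $s_j-\tau$. So the times of each new set are no later than all previous times. Also $\mu_{j+1}>\mu_j$ by \eqref{sender}. Hence, for $q\in V_j$,
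\[
M_q(s_j)\le M_q(t_q)\le\mu_{j-1}\le\varepsilon\|e_{p_j}(s_j)\|_1,
\]
and $(p_j,s_j,V_j)$ is an event. The set $Q_{j+1}$ avoids $V_j$ by the lemma. It avoids $Q_j$ because $M_q(s_j-\tau)\le M_q(t_q)\le\mu_j$ for $q\in Q_j$.

Since $A$ and $C$ are diagonal, \eqref{rank} is a statement about $B$. By $\nu$-uniformity it says that
\[
|V_j|+1\le\min\{|Q_{j+1}|,\nu\}\qquad(0\le j\le m).
\]
Put $n_j=|V_j|+1$. Then $n_0=1$, $n_1=2$ and
\[
n_{j+2}=n_{j+1}+|Q_{j+1}|\ge n_{j+1}+n_j,
\]
so $n_j\ge F_{j+2}$ for $j\le m+2$. It follows that $n+1\ge n_{m+2}\ge F_{m+4}$ and $\nu\ge n_m\ge F_{m+2}$. This contradicts the maximality of $m$ in \eqref{m}.

\medskip
\emph{Case (c).} We claim that every event $(p,s,U)$ with $s\ge\bar\tau+\theta$ yields an event $(p',s',U')$ with
\begin{equation}\label{round}
s'\ge s-2\bar\tau,\qquad|U'|+4\ge\tfrac43(|U|+4).
\end{equation}
Take $S$ from Lemma \ref{back}. By \eqref{rank} and uniformity, $3|S|\ge|U|+1$. So $U'=U\cup\{p\}\cup S$ has the required size.

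Let $\mu=\max_{q\in S}M_q(t_q)$, and start a trace \eqref{trace} from a pair $(q,t_q)$ that attains this maximum. Its first time is at least $s-\bar\tau\ge\theta$. A trace cannot repeat a neuron, so it must eventually pass below $s-\bar\tau$. Let $(p',s')$ be its first term with $s'<s-\bar\tau$. Then $s'\ge s-2\bar\tau$ and $\|e_{p'}(s')\|_1\ge\mu/\varepsilon$. For $q\in S$ we have $M_q(s')\le M_q(t_q)\le\mu$. For $q\in U\cup\{p\}$ we have $M_q(s')\le M_p(s)\le\mu$. Thus $(p',s',U')$ is an event, which proves the claim.

Write $m=2k+1$. Starting from $(p,t,\emptyset)$, we can apply \eqref{round} $k+1$ times. The final event has $|U|+4\ge4(4/3)^{k+1}>n+3$. But every event has $|U|\le n-1$, a contradiction.
\end{proof}

Letting $K\to\infty$ in Theorem \ref{upper} and comparing with Theorem \ref{lower} gives the announced results.

\begin{corollary}\label{main}
The optimal time of Definition 2.2 satisfies the following.

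(i) If the weights are constant, $A$ and $C$ are diagonal, and $B$ is $\nu$-uniform, then
\[
T^*=m(n,\nu)\,\tau.
\]
In particular, for $\nu=n$ we have $T^*/\tau=\log_\varphi n+O(1)$, where $\varphi=(1+\sqrt5)/2$.

(ii) If the weights are constant, $B$ is $n$-uniform and $L$ is uniform, then
\[
m(n,n)\,\tau\le T^*\le\Big(2\Big\lfloor\log_{4/3}\frac{n+3}4\Big\rfloor+1\Big)\tau.
\]

(iii) Every network has $T^*\le(n-1)\tau$. Equality holds if $\check B_{pq}$ and $\hat B_{pq}-\check B_{pq}$ are invertible for all $p>q$.
\end{corollary}

\begin{remark}
All three parts refer to the same classes of controllers, activations and inputs. Parts (i) and (ii) remain true if the bound in (A2) is imposed on them too, since $\Phi_q[x]=0$ in Theorem \ref{lower}. So the gap between (ii) and (iii) is due to the memristors. Parts (i) and (ii) also remain true if only constant inputs are allowed. The lower bound in (iii) uses time-varying inputs, and we do not claim it for constant ones.
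\end{remark}

\begin{remark}
The activations in Theorem \ref{lower} depend on the controller. The theorem therefore limits criteria that, like those of \cite{ZYKL}, use the activations only through (A1). It does not limit a design for one known activation. Nor does it cover controllers outside Definition 2.1, such as gains that diverge at a deadline, or the second controller of \cite{ZYKL}, which reads the whole error vector.
\end{remark}

\section{Numerical Examples}

The numbers below come from the formulas above; no simulation is involved.

\medskip
\noindent\textbf{Example 1.} The conflict between Theorem \ref{lower} and \cite[Theorem 3.1]{ZYKL} can be seen directly. Take $n=2$, $d_1=d_2=\tau=1$, identity activations and zero inputs. Let $B_{21}=1$ be constant and all other weights zero. The hypotheses of that theorem hold with
\begin{gather*}
\alpha=\tfrac12,\quad\beta=\tfrac32,\quad\lambda_{2p}=8,\quad\lambda_{3p}=16,\\
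\lambda_{41}=-1,\quad\lambda_{42}=\lambda_{1p}=\lambda_{5p}=0,
\end{gather*}
and its stated settling time is $1/2$. With initial errors $e_1\equiv1$ and $e_2\equiv0$, we have on $[0,1]$
\[
\dot e_2\in1-e_2-\big(8\|e_2\|_1^{1/2}+16\|e_2\|_1^{3/2}\big)\operatorname{Sgn}(e_2).
\]
The right side equals $1$ at $e_2=0$, so $e_2$ cannot vanish identically on $[1/2,1]$. This is an obstruction of the kind noted in \cite{E}. The proof in \cite{ZYKL} multiplies the inequality of its Lemma 2.4(2) by the negative gain $\lambda_{4p}$ without reversing it.

\medskip
\noindent\textbf{Example 2.} Take generic constant unilateral weights as in Lemma \ref{gen}. Then make them memristive by keeping $\check B=B$ and setting $\hat B=(1+\sigma)B$, for any real $\sigma\ne0$. Table 1 lists the values given by Corollary \ref{main}. The size $n=256$ is that of the image-restoration network in \cite{ZYKL}.

\begin{table}[htbp]
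\centering
\caption{The optimal time $T^*/\tau$ for generic weights.}
\begin{tabular}{l|cccc}
\hline
$n$ & 16 & 64 & 256 & 4096\\
\hline
Constant, $A$ and $C$ diagonal & 4 & 7 & 10 & 15\\
Constant, all couplings (bounds) & 4--11 & 7--19 & 10--29 & 15--49\\
Memristive, any $\sigma\ne0$ & 15 & 63 & 255 & 4095\\
\hline
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Example 3.} Let $A$ and $C$ be constant and diagonal, and let $B=\Xi\Xi^*$ be the Hebbian matrix of eight generic quaternion patterns. Since $F_6=8$ and $F_8=21$, we get $T^*=5\tau$ for every $n\ge20$. With the memristive perturbation of Example 2, the same network has $T^*=(n-1)\tau$.

\section{Conclusions}

A well-posed local controller that must work for all activations with given Lipschitz constants cannot synchronize a generic delayed network arbitrarily fast. For generic constant weights the optimal time is logarithmic in the number of neurons. It obeys an exact Fibonacci law when distinct neurons interact only through the discrete delay. Under (A2), and with time-varying inputs allowed, arbitrarily small invertible memristive jumps on all discrete-delay links raise it to $(n-1)\tau$. In both exact cases the relay \eqref{ctrl} approaches the optimum as its gain grows.

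Two questions remain open: the leading constant in Corollary \ref{main}(ii), and the optimal time of memristive networks when the inputs must be constant.

\end{document}
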